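\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bga}{\boldsymbol\gamma}
\newcommand{\hb}{\widehat{\bbe}_n}
\newcommand{\tb}{\widetilde{\bbe}}
\newcommand{\hd}{\widehat d_n^{\,2}}
\newcommand{\T}{^{\top}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Exact rates of convergence of penalized robust estimators in logistic regression with arbitrary covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
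\maketitle

\begin{abstract}
Bianco, Boente and Chebi (2022) derived rates of convergence for penalized $M$-estimators with bounded loss in logistic regression when the dimension $p$ increases with the sample size $n$. We determine the behaviour of these estimators without their moment and ellipticity assumptions. For every design and every regression vector, the mean squared error of the fitted probabilities is at most of order $p\Lambda(n/p)/n$ plus the penalty at the true parameter. The function $\Lambda$ is determined by the tail of the loss. It is of order $\log\log$ for the Bianco--Yohai, least squares and density power divergence losses, and of order $\log\log\log$ for the Croux--Haesbroeck loss. Under a small-ball condition, which involves no moments, the coefficients converge at rate $\{p\Lambda(n/p)/n\}^{1/2}$. We prove matching lower bounds for both rates. Upper bounds for sparse models with $p$ much larger than $n$ are also given.
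\end{abstract}

\section{Introduction}

When a logistic model has many covariates, one usually wants a fit that is sparse and that resists atypical observations. Penalizing a bounded loss serves both purposes. Since such a procedure is meant for irregular data, it is important to know how accurate it is when the covariates are irregular too. This is the question studied here.

Bianco and Yohai (1996) proposed bounding the deviance, and Croux and Haesbroeck (2003) introduced a widely used loss of this kind. The least squares estimator of Chi and Scott (2014) and the minimum divergence estimators of Basu et al.\ (2017) belong to the same family. Penalized versions were studied by Bianco, Boente and Chebi (2019) for fixed $p$, and by Bianco, Boente and Chebi (2022), henceforth BBC, for increasing $p$. With no condition on the covariates, Theorem 3.1(a) of BBC bounds the squared prediction error by $\sqrt{p/n}$ plus the penalty at the true parameter. Their Theorem 3.2 gives the rates $\sqrt{p\log p/n}$ and $\sqrt{p/n}$ for the coefficients under second moment conditions. It presupposes consistency and quadratic growth of the risk, which BBC verify for elliptical covariates.

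The other results that we know of either restrict the design or lose a logarithm. Mei, Bai and Montanari (2018) treat sparse least squares over a ball, with sub-Gaussian covariates. Beyhum and Portier (2022) remove the ball, for bounded sub-Gaussian covariates and a regression vector of bounded norm. For likelihood methods, Abramovich and Grinshtein (2016) keep the probabilities away from $0$ and $1$, and Chardon, Lerasle and Mourtada (2024) consider Gaussian and other regular designs. For arbitrary designs, Vapnik--Chervonenkis (VC) theory leads to the order $(p/n)\log(en/p)$. This is the bound of Baraud and Chen (2020) for the squared Hellinger risk of their robust estimator. Recently, Chardon, Pathak and Zhivotovskiy (2026) proved that the factor $\log(en/p)$ is unavoidable for the log-likelihood ratio when $p\ge3$, and that it becomes $\log\log\log n$ when $p=2$.

We show that for the bounded losses above the worst-case factor is much smaller than a logarithm, although it is unbounded, and we identify it up to constants. It is a function $\Lambda(n/p)$ that counts iterations of a map built from the derivative of the loss. The in-sample squared error is of order $p\Lambda(n/p)/n$ with no assumption on the design or on the regression vector. Under a small-ball condition the same holds for the squared error of the coefficients. Both orders are attained whenever $p\ge4$ and $p/n\to0$. The factor $\Lambda$ disappears under a moment condition weaker than those of BBC. Our results concern global minimizers, and we do not revisit variable selection or asymptotic normality.

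Section \ref{sec:prelim} defines the estimators and lists the assumptions. Section \ref{sec:rates} contains the upper bounds and Section \ref{sec:sharp} the lower bounds. The theorems are proved in the Appendix.

\section{Preliminaries: Robust penalized estimators}\label{sec:prelim}

For each $n$, let $(y_i,\bx_i)$, $1\le i\le n$, be independent copies of $(y,\bx)\in\{0,1\}\times\R^p$, where
\[
\PP(y=1\mid\bx)=F(\bx\T\bbe_0),\qquad F(t)=1/(1+e^{-t}).
\]
The dimension $p$, the law of $\bx$ and $\bbe_0$ may depend on $n$. In the statements on sparse models, $k\ge1$ is the number of non-zero coordinates of $\bbe_0$.

Given $\rho:[0,\infty)\to\R$ with derivative $\psi$, put $G(t)=\int_0^t\psi(-\log s)\,ds$ and
\[
\phi(y,t)=y\,\rho(-\log F(t))+(1-y)\,\rho(-\log[1-F(t)])+G(F(t))+G(1-F(t)).
\]
Then $\partial\phi(y,t)/\partial t=-[y-F(t)]\nu(t)$, where $\nu$ is the even function
\begin{equation}\label{eq:nu}
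\nu(t)=\psi(-\log F(t))[1-F(t)]+\psi(-\log[1-F(t)])F(t).
\end{equation}
Let $L_n(\bbe)=n^{-1}\sum_i\phi(y_i,\bx_i\T\bbe)$ and let $I_\lambda\ge0$ be a penalty, with $\lambda=\lambda_n$. Since a minimizer need not exist, $\hb$ denotes any estimator such that
\begin{equation}\label{eq:est}
L_n(\hb)+I_\lambda(\hb)\le\inf_{\bbe\in\R^p}\{L_n(\bbe)+I_\lambda(\bbe)\}+\frac1n .
\end{equation}
This includes the unrestricted estimator of BBC. Prediction errors are measured by
\[
\hd(\bbe)=\frac1n\sum_{i=1}^n[F(\bx_i\T\bbe)-F(\bx_i\T\bbe_0)]^2,\qquad
d_n^2(\bbe)=\E[F(\bx\T\bbe)-F(\bx\T\bbe_0)]^2 .
\]

\subsection{Assumptions}

We consider three conditions on the loss, which does not depend on $n$.
\begin{enumerate}[label=\textbf{R\arabic*}]
\item\label{R1} $\rho$ is bounded and continuously differentiable, $\rho(0)=0$, $\psi$ is bounded and non-negative, and $\tau=\min_{[0,\log2]}\psi>0$.
\item\label{R2} $\psi$ is non-increasing and $\sup_t t^2\psi(t)<\infty$.
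\item\label{R3} $\psi$ is Lipschitz.
\end{enumerate}
Condition \ref{R1} is the hypothesis on the loss in Theorem 3.1 of BBC. Under \ref{R1} and \ref{R2}, the function
\[
\omega(t)=-\log\max\{e^{-t},\,\psi(t)/\psi(0)\},\qquad t\ge0,
\]
is continuous, non-decreasing and unbounded, and $\omega(t)\le t$. Define
\begin{equation}\label{eq:Lambda}
b_1=1,\qquad b_{j+1}=\max\{t:\omega(t)\le2b_j\},\qquad
\Lambda(u)=\min\{j\ge1:b_j\ge\log u\}.
\end{equation}
Then $\omega(b_{j+1})=2b_j$ and $b_{j+1}\ge2b_j$. Hence $\Lambda$ is non-decreasing and unbounded, $\Lambda(u^2)\le\Lambda(u)+1$, and $\Lambda(u)\le2+\log_2\log u$ for $u\ge e$.

\begin{remark}\label{rem:losses}
The following losses satisfy \ref{R1} to \ref{R3}. The third column is valid for large $j$, and $\log^*u$ is the number of logarithms needed to bring $u$ below $1$. Least squares corresponds to the divergence loss with $c=1$.
\begin{center}
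\begin{tabular}{llll}
\hline
Loss & $\psi(t)$ & $b_{j+1}$ & Order of $\Lambda(u)$\\ \hline
Bianco--Yohai, $c>\log2$ & $(1-t/c)_+$ & $2b_j$ & $\log\log u$\\
Density power divergence & $(1+c)e^{-ct}$ & $2b_j/\min(c,1)$ & $\log\log u$\\
Croux--Haesbroeck & $\exp(-\sqrt{\max(t,c)})$ & $(2b_j+\sqrt c)^2$ & $\log\log\log u$\\
$\rho(t)=t/(1+t)$ & $(1+t)^{-2}$ & $e^{b_j}-1$ & $\log^*u$\\ \hline
\end{tabular}
\end{center}
\end{remark}

Some of the results use conditions on the covariates and on the penalty. The constants $K_1$, $\kappa$, $c_0$ and $\delta_0$ do not depend on $n$.
\begin{enumerate}[label=\textbf{Z\arabic*}]
\item\label{Z1} $\max_{j\le p}n^{-1}\sum_{i=1}^nx_{ij}^2\le K_1$.
\item\label{Z2} There is $\kappa\in(0,1]$ such that $\PP(|\bx\T\bbe_0|\le1/\kappa,\ |\bx\T\bu|\ge\kappa)\ge\kappa$ for all unit vectors $\bu$.
\end{enumerate}
\begin{enumerate}[label=\textbf{P\arabic*}]
\item\label{P1} There is $c_0>0$ such that $I_\lambda(\bbe)\ge c_0\sum_j\min(\lambda|\beta_j|,\lambda^2)$ for all $\bbe$.
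\item\label{P2} There are $\delta_0>0$, $\alpha_n\ge0$ and $\alpha_n'\to0$ such that, for $\|\bbe-\bbe_0\|_2\le\delta_0$,
\[
I_\lambda(\bbe)-I_\lambda(\bbe_0)\ge-\alpha_n\|\bbe-\bbe_0\|_2-\alpha_n'\|\bbe-\bbe_0\|_2^2 .
\]
\end{enumerate}

\begin{remark}\label{rem:Z}
Condition \ref{Z1} can always be enforced by rescaling the columns. Condition \ref{Z2} is a small-ball condition in the sense of Mendelson (2015). It follows from the assumptions under which BBC prove consistency: a centred elliptical law with a fixed generator, the smallest eigenvalue of $\E\bx\bx\T$ bounded below, and $\E(\bx\T\bbe_0)^2$ bounded. Indeed, all standardized projections then have one fixed non-degenerate law, and Chebyshev's inequality controls $\bx\T\bbe_0$. For bounded $\|\bbe_0\|_2$, \ref{Z2} also holds for standard multivariate Cauchy covariates, which have no mean, and for independent random signs, which are not elliptical.

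The LASSO, SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) penalties satisfy \ref{P1}, and \ref{P2} with $\alpha_n=\lambda\sqrt k$. Condition \ref{P2} is taken from BBC. For SCAD and MCP with a fixed shape parameter $a$, we also have $I_\lambda(\bbe)\le(a+1)\lambda^2\|\bbe\|_0/2$.
\end{remark}

\section{Consistency and rates of convergence}\label{sec:rates}

In this section, $\Lambda$ is given by \eqref{eq:Lambda} when \ref{R2} holds. For a loss that does not satisfy \ref{R2}, the statements hold with $\Lambda(u)=1+\max(\log u,0)$.

The first theorem places no restriction on the size of $\bbe_0$ and involves no eigenvalue condition. Parts (a) and (c) hold conditionally on the covariates, so they apply to fixed designs.

\begin{theorem}\label{thm:pred}
Assume \ref{R1}, let $\hb$ satisfy \eqref{eq:est} and let $t>0$. In (a) and (b), $C$ depends only on $\rho$.
\begin{enumerate}
\item[(a)] For all $\bx_1,\dots,\bx_n$, with conditional probability at least $1-e^{-t}$,
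\[
\hd(\hb)\le C\left\{\frac{p\,\Lambda(n/p)+t}{n}+I_\lambda(\bbe_0)\right\}.
\]
\item[(b)] For every law of $\bx$ and $p\le n$, we have $\E\,d_n^2(\hb)\le C\{(p/n)\log(en/p)+\E I_\lambda(\bbe_0)\}$.
\item[(c)] Assume also \ref{R3}, \ref{Z1} and \ref{P1}, with $p$ arbitrary. There are $C_0$ and $C$, depending only on $\rho$, $K_1$ and $c_0$, such that if $n\lambda^2\ge C_0\{\log(ep/k)+\Lambda(n/k)\}$, then with conditional probability at least $1-e^{-t}$,
\[
\hd(\hb)+I_\lambda(\hb)\le C\{I_\lambda(\bbe_0)+k\lambda^2+t/n\}.
\]
For SCAD and MCP, the right-hand side is of order $k\lambda^2+t/n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is the main upper bound. Part (b) replaces the term $\sqrt{p/n}$ in Theorem 3.1(a) of BBC by $(p/n)\log(en/p)$, for the same distance and under the same hypotheses. It is a bound of the classical VC type; see Gy\"orfi et al.\ (2002, Chapter 11) for least squares. The prediction bounds of Zhang and Zhang (2012) for concave penalties in the linear model are a precedent for (c).
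\end{remark}

We now turn to the coefficients. Neither consistency nor quadratic growth of the risk is assumed.

\begin{theorem}\label{thm:rate}
Assume \ref{R1} and \ref{Z2}, and let $\hb$ satisfy \eqref{eq:est}.
\begin{enumerate}
\item[(a)] If $p/n\to0$ and $I_\lambda(\bbe_0)\to0$, then $\|\hb-\bbe_0\|_2\to0$ in probability. If \ref{P2} also holds, then
\begin{equation}\label{eq:rate}
\|\hb-\bbe_0\|_2=O_\PP\left(\sqrt{\frac{p\,\Lambda(n/p)}{n}}+\alpha_n\right).
\end{equation}
\item[(b)] If, in addition, $\sum_i\|\bx_i\|_2^2=O_\PP(np)$, then \eqref{eq:rate} holds without the factor $\Lambda(n/p)$.
\item[(c)] Let $p$ be arbitrary and let $I_\lambda$ be SCAD or MCP. Assume \ref{R3}, and that \ref{Z1} holds with probability tending to one. There is a constant $C_0$ such that, if $n\lambda^2\ge C_0\log(ep/k)$ and $k\lambda^2\to0$, then $\|\hb-\bbe_0\|_2=O_\PP(\lambda\sqrt k)$.
\end{enumerate}
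\end{theorem}

\begin{remark}
By Remark \ref{rem:Z}, part (a) contains Theorem 3.1(c) of BBC. Their rate $\sqrt{p\log p/n}$ requires $\E\max_jn^{-1}\sum_ix_{ij}^2=O(1)$, and their rate $\sqrt{p/n}$ requires the largest eigenvalue of $\E\bx\bx\T$ to be bounded. Either condition implies the one in (b). With the smallest admissible $\lambda$, part (c) gives the rate $\sqrt{k\log(ep/k)/n}$ whenever this quantity tends to zero.
\end{remark}

\section{Sharpness of the rates}\label{sec:sharp}

The next result shows that $\Lambda$ has the right order for each loss satisfying \ref{R1} and \ref{R2}, however the minimizer is chosen.

\begin{theorem}\label{thm:lower}
Assume \ref{R1} and \ref{R2}, and let $p\ge4$ and $p/n\to0$. Let $\bbe_0=(0,\dots,0,1)\T$. There are covariate distributions
\[
(1-\varepsilon_n)N(\mathbf0,\mathbf I_p)+\varepsilon_n\Pi_n,
\]
with $\varepsilon_n\to0$, $\Pi_n$ finitely supported and $\E(\bx\T\bbe_0)^2\to1$, that have the following property. If $0\le I_\lambda\le K_0\,p/n$ for a constant $K_0$, then every estimator satisfying \eqref{eq:est} obeys
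\[
\PP\left(\min\left\{\|\hb-\bbe_0\|_2^2,\ \hd(\hb),\ d_n^2(\hb)\right\}\ge c\,\frac{p\,\Lambda(n/p)}{n}\right)\to1,
\]
where $c>0$ depends only on $\rho$.
\end{theorem}

\begin{remark}
These distributions satisfy \ref{Z2}. The condition on the penalty covers $I_\lambda\equiv0$, and also SCAD and MCP with $\lambda=O(n^{-1/2})$, the tuning used in Theorem 3.2(b) of BBC. For these estimators, Theorems \ref{thm:pred}(a) and \ref{thm:rate}(a) therefore give the exact worst-case orders. In particular, the rate $\sqrt{p/n}$ of BBC fails if their moment condition is simply deleted, even though the logistic model holds for every observation. The theorem makes no claim about estimators other than \eqref{eq:est}.
\end{remark}

\begin{remark}
The source of $\Lambda$ is as follows. Consider observations with a very small success probability. With a bounded loss, it costs little to move all their fitted probabilities to zero, and fitting one of their rare successes gains a constant. A single half-space can collect one such gain from each of several groups, provided that the linear predictors of the groups are on well separated scales. The sequence $b_j$ describes the separation needed, and $\Lambda$ counts the scales available.
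\end{remark}

\begin{remark}
The logarithm in Theorem \ref{thm:pred}(b) cannot be removed for all solutions of \eqref{eq:est}. This follows from the coupon collector example of learning theory (Auer and Ortner, 2007). Let $I_\lambda\equiv0$, and take $p$ and $\bbe_0$ as in Theorem \ref{thm:lower}. Split the first $3m$ coordinates into $m=\lfloor(p-1)/3\rfloor$ blocks of three. For a block $\bga$ of $\bbe$, put
\begin{equation}\label{eq:h}
h_z(\bga)=\gamma_1-2z\gamma_2+z^2\gamma_3,\qquad\text{so that}\qquad h_z(s^2,s,1)=(s-z)^2 .
\end{equation}
Give each block $N=\lceil2(n/m)/\log(n/m)\rceil$ atoms of mass $1/(mN)$, defined by $\bx\T\bbe=\gamma_3/4-h_z(\bga)-n\beta_p$ for $z=1,\dots,N$. With probability tending to one, all responses vanish and at least half of the blocks have an unobserved atom $s$. Take $\bga=4n(s^2,s,1)$ in these blocks, $\bga=\mathbf0$ in the others, and $\beta_p=1$. All observed linear predictors are at most $-n$, so \eqref{eq:est} holds for large $n$. The fitted probability at each selected atom is $1/2$. Hence $d_n^2\ge1/(9N)$, which is of order $(p/n)\log(n/p)$.
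\end{remark}

\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The positive constants $c$ and $C$ may change from line to line. They depend only on $\rho$ and on the constants in the assumptions in force.

For $B\ge1$, we write $Z\preceq B$ if $\E\exp(Z/C)\le e^B$. Up to the value of $C$, this is equivalent to $\PP(Z>C(B+t))\le e^{-t}$ for all $t\ge0$. Such bounds can be added over a bounded number of variables by H\"older's inequality. They can be added over any number of independent variables that share the same $C$. By Jensen's inequality, they are preserved by conditional expectations.

We use the following form of peeling. Let $X(\bu)$ be a process and let $R(\bu)\ge0$ be deterministic. Then
\begin{equation}\label{eq:peel}
\PP\Big(\sup_{R(\bu)\le s}X(\bu)>s/4\Big)\le2e^{-cs}\ \text{ for all }s\ge CB
\quad\Longrightarrow\quad\sup_{\bu}\{X(\bu)-R(\bu)\}\preceq B .
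\end{equation}
Indeed, outside the events corresponding to $s,4s,16s,\dots$, the last supremum is at most $s/4$.

We also need four standard results.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} Any $N$ open or closed half-spaces of $\R^d$ determine at most $\sum_{j\le d}\binom Nj$ membership patterns, which is at most $(eN/d)^d$ if $N\ge d$. So, for non-decreasing $f_i:\R\to[-1,1]$, the vectors $(f_i(\bx_i\T\bga))_{i\le N}$, $\bga\in\R^d$, form a VC-subgraph class of dimension at most $d$. For $0<\epsilon\le1$, at most $(C/\epsilon)^{Cd}$ of them can have mutual distances larger than $\epsilon\sqrt N$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).
\item\label{T2} Let $\mathbf0\in\cU\subset\{\|\bu\|_2\le r\}$, let $\mathcal N(\delta)$ be the covering numbers of $\cU$, and let $e_i$ be independent random signs. With probability at least $1-2e^{-t}$, we have $\sup_{\cU}|\sum_ie_iu_i|\le C\int_0^r\sqrt{\log\mathcal N(\delta)}\,d\delta+Cr\sqrt t$ (Vershynin, 2018, Theorem 8.1.6).
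\item\label{T3} Let $Z=\sup_{\bga}|\sum_i\xi_i(\bga)|$, where the $\xi_i$ are independent centred continuous processes bounded by $M$, and $\sum_i\mathrm{Var}\,\xi_i(\bga)\le V$ for all $\bga$. Then $\PP(Z>2\E Z+C\sqrt{Vt}+CMt)\le e^{-t}$ (Massart, 2000).
\item\label{T4} For a class of sets of VC dimension $D$, the empirical measure satisfies $\sup_A|P_n(A)-P(A)|\le C\sqrt{(D+t)/n}$ with probability at least $1-e^{-t}$ (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality).
\end{enumerate}

\subsection{Proofs of the results in Section \ref{sec:rates}}

For $K\ge3$, call $f:\R\to[-1,1]$ \emph{$K$-admissible} if it is non-decreasing, $f(0)=0$, and for all $v\in\R$ and $|w|\le1$,
\[
|f(v)-f(w)|\le|v-w|,\qquad|f(v)|\ge\min(|v|,1)/K .
\]
In the next two lemmas, $\bx_1,\dots,\bx_n\in\R^d$ are arbitrary, $f_1,\dots,f_n$ are $K$-admissible, and
\[
\bu(\bga)=(f_i(\bx_i\T\bga))_{i\le n},\qquad\cU=\{\bu(\bga):\bga\in\R^d\},\qquad\cU(r)=\{\bu\in\cU:\|\bu\|_2\le r\}.
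\]
Deleting coordinates gives a set of the same form.

The first lemma is a local entropy bound that does not involve $n$. Its proof combines the random sampling method of Clarkson and Shor (1989) with a leverage estimate of the type used by Cohen et al.\ (2015).

\begin{lemma}\label{lem:entropy}
Let $r\ge\sqrt d$ and $0<\epsilon\le1$. A subset of $\cU(r)$ with mutual distances larger than $\epsilon r$ has at most $(CK/\epsilon)^{Cd}$ elements, where $C$ is universal.
\end{lemma}

\begin{proof}
Let $\Gamma\subset\R^d$ be a finite set of parameters whose images lie in $\cU(r)$ and are so separated. Put $s=K^2r^2$ and $\alpha=d/s\le1/9$. Admissibility gives
\begin{equation}\label{eq:trunc}
\sum_i\min\{(\bx_i\T\bga)^2,1\}\le s,\qquad\bga\in\Gamma .
\end{equation}
Choose $\delta>0$ with $\delta\|\bga\|_2^2\le d$ on $\Gamma$. For $R\subset\{1,\dots,n\}$, let
\[
\bA_R=\delta\mathbf I_d+\sum_{i\in R}\bx_i\bx_i\T,\qquad\ell_i(R)=\bx_i\T\bA_R^{-1}\bx_i .
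\]

\emph{Step 1: one ellipsoid contains a large part of $\Gamma$.} Let $R$ contain each index independently with probability $\alpha$. Fix $\bga\in\Gamma$ and let $O=\{i:|\bx_i\T\bga|\le1\}$. By \eqref{eq:trunc}, at most $s$ indices lie outside $O$. Thus $\PP(R\subset O)\ge(1-\alpha)^s\ge e^{-2d}$.

Write $\E'$ for expectation given $R\subset O$. Under this conditioning, the indices of $O$ are still selected independently with probability $\alpha$. Hence $\E'\bga\T\bA_R\bga\le d+\alpha s=2d$. By the Sherman--Morrison formula,
\[
\ell_i(R\cup\{i\})=\frac{\ell_i(R\setminus\{i\})}{1+\ell_i(R\setminus\{i\})}\ge\frac12\min\{\ell_i(R),1\}.
\]
Moreover, $\alpha\sum_{i\in O}\E'\ell_i(R\cup\{i\})=\E'\sum_{i\in R}\ell_i(R)\le d$. Therefore $\E'\sum_{i\le n}\min\{\ell_i(R),1\}\le2d/\alpha+s=3s$. By Markov's inequality, the two bounds
\begin{equation}\label{eq:good}
\bga\T\bA_R\bga\le8d,\qquad\sum_{i\le n}\min\{\ell_i(R),1\}\le12s
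\end{equation}
hold together with unconditional probability at least $e^{-2d}/2$. Averaging over $\Gamma$, we find a fixed $R$ such that \eqref{eq:good} holds on a subset $\Gamma_1$ with $|\Gamma_1|\ge e^{-2d}|\Gamma|/2$.

\emph{Step 2: coordinates of small leverage.} Let $J=\{i:\ell_i(R)>1\}$ and $\bB=\bA_R+\alpha\sum_{i\notin J}\bx_i\bx_i\T$. Then $|J|\le12s$ and $\mathrm{tr}(\bA_R^{-1}\bB)\le13d$, so $\det\bB\le13^d\det\bA_R$.

Put $\zeta=\epsilon r\sqrt\alpha/4=\epsilon\sqrt d/(4K)$, and take a maximal $\zeta$-separated subset of $\Gamma_1$ in the norm defined by $\bB$. The $\bB$-balls of radius $\zeta/2$ around its points are disjoint and lie in the $\bA_R$-ball of radius $\sqrt{8d}+\zeta/2$. Comparing volumes, there are at most $13^{d/2}(1+2\sqrt{8d}/\zeta)^d\le(CK/\epsilon)^d$ such points. So there are $\bga^*\in\Gamma_1$ and $\Gamma_2\subset\Gamma_1$, with $|\Gamma_2|\ge(CK/\epsilon)^{-d}|\Gamma_1|$, such that
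\[
\sum_{i\notin J}[\bx_i\T(\bga-\bga^*)]^2\le\epsilon^2r^2/16,\qquad\bga\in\Gamma_2 .
\]

\emph{Step 3: the remaining coordinates.} The set $J'=J\cup\{i:|\bx_i\T\bga^*|>1\}$ has at most $13s$ elements. Outside $J'$, admissibility shows that $\bu(\bga)$ is within $\epsilon r/4$ of $\bu(\bga^*)$ for all $\bga\in\Gamma_2$. The restrictions of these vectors to $J'$ therefore have mutual distances larger than $\epsilon r/2\ge\epsilon\sqrt{|J'|}/(8K)$. By \ref{T1}, $|\Gamma_2|\le(CK/\epsilon)^{Cd}$. The three steps together give the result.
\end{proof}

The second lemma uses symmetrization with a negative quadratic term, as in Liang, Rakhlin and Sridharan (2015). The division by $\log Q$ in (a) is what will make the cost of each scale independent of its position.

\begin{lemma}\label{lem:offset}
Let $y_i\sim Bi(1,\pi_i)$ be independent. The following bounds hold with universal constants.
\begin{enumerate}
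\item[(a)] If $Q\ge e^{32}$, then $\sup_{\bu\in\cU}\sum_i(y_i-Q\pi_i)u_i^2\preceq d\,(1+\log K/\log Q)$.
\item[(b)] $\sup_{\bu\in\cU}\sum_i\{(y_i-\pi_i)u_i-\pi_iu_i^2/48\}\preceq d\log K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Indices with $Q\pi_i>1$ give non-positive terms and can be deleted. Write $y_i=\xi_i\eta_i$, with independent $\xi_i\sim Bi(1,Q\pi_i)$ and $\eta_i\sim Bi(1,1/Q)$. Since $\E(\xi_i\mid y_i)\le y_i+Q\pi_i$, we have
\[
y_i-Q\pi_i\le\E\{\xi_i(2\eta_i-1)\mid y_1,\dots,y_n\}.
\]
We apply Jensen's inequality, condition on the $\xi_i$, and delete the indices with $\xi_i=0$. It then suffices to bound $\sup_{\cU}\{2\sum_i\eta_iu_i^2-\|\bu\|_2^2\}$.

For $r\ge\sqrt d$, Lemma \ref{lem:entropy} gives an $(r/10)$-net of $\cU(r)$, contained in $\cU(r)$, with at most $K^{C_1d}$ points. If $\sum_i\eta_iu_i^2>r^2/8$ for some $\bu\in\cU(r)$, the triangle inequality gives a point of the net with $\sum_i\eta_iu_i^2>r^2/16$. For a fixed point of the net, $Q^{u_i^2}\le1+(Q-1)u_i^2$ by convexity, so $\E\,Q^{\sum_i\eta_iu_i^2}\le e^{r^2}$. Hence
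\[
\PP\Big(\sup_{\cU(r)}2\sum_i\eta_iu_i^2>r^2/4\Big)\le\exp\Big(C_1d\log K+r^2-\frac{r^2\log Q}{16}\Big).
\]
This is at most $e^{-r^2/2}$ if also $r^2\ge64C_1d\log K/\log Q$. Now use \eqref{eq:peel}.

(b) Let $Q=e^{32}$ and $c_1=1/(96Q)$. The $i$-th term is at most
\[
\{(y_i-\pi_i)u_i-c_1(y_i+\pi_i)u_i^2\}+c_1(y_i-Q\pi_i)u_i^2 .
\]
Part (a) handles the second summand. In the first, Jensen's inequality lets us replace $\pi_i$ by an independent copy $y_i'$ of $y_i$. Given $S=\{i:y_i\ne y_i'\}$, the resulting sum is at most $\sum_{i\in S}(e_iu_i-c_1u_i^2)$, where the $e_i$ are independent random signs. Delete the indices outside $S$. By Lemma \ref{lem:entropy} and \ref{T2}, for $r\ge\sqrt d$,
\[
\sup_{\cU(r)}\sum_ie_iu_i\le Cr\big(\sqrt{d\log K}+\sqrt t\big)
\]
with probability at least $1-2e^{-t}$. The right-hand side is at most $c_1r^2/4$ when $t=cr^2$ and $r^2\ge Cd\log K$. Again \eqref{eq:peel} applies.
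\end{proof}

We next record some properties of the loss. Under \ref{R1}, \eqref{eq:nu} gives $\nu(t)\ge\tau[1-F(|t|)]\ge\tau F'(t)$ and $\int\nu=2\sup\rho$. So $M=\max(\sup\nu,\int\nu)$ is finite. Put $\bar\nu(t)=\max(\sup_{s\ge t}\nu(s),\int_t^\infty\nu)$.

For $t\ge0$ we have $t\le-\log[1-F(t)]\le t+1$. Under \ref{R2}, it follows that $\psi(t+1)/2\le\nu(t)\le\psi(0)e^{-t}+\psi(t)$. In particular, $\nu(s)\le C\min(e^{-\omega(t)},s^{-2})$ for $s\ge t$. Consequently,
\begin{equation}\label{eq:tail}
\nu(t)\ge c\,e^{-\omega(|t|+1)}\quad(t\in\R),\qquad
\bar\nu(t)\le C\min\{1/t,\ e^{-\omega(t)/2}\}\quad(t\ge1).
\end{equation}

In the next two lemmas, $\bx_i\in\R^d$ and $\theta_i\in\R$ are fixed, $\pi_i=F(\theta_i)$, and the $y_i\sim Bi(1,\pi_i)$ are independent. Define
\[
T_i(v)=\int_{\theta_i}^{\theta_i+v}\nu(t)\,dt,\qquad D_i(v)=\int_{\theta_i}^{\theta_i+v}[F(t)-\pi_i]\,\nu(t)\,dt .
\]
Then
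\begin{gather}
\phi(y_i,\theta_i)-\phi(y_i,\theta_i+v)=(y_i-\pi_i)T_i(v)-D_i(v),\label{eq:decomp}\\
|T_i(v)|\le M\min(|v|,1),\qquad\frac\tau2[F(\theta_i+v)-\pi_i]^2\le D_i(v)\le\frac{Mv^2}{8}.\label{eq:TD}
\end{gather}
When the argument of such a function is omitted, it is $v=\bx_i\T\bga$.

\begin{lemma}\label{lem:band}
Assume \ref{R1} and that all $\theta_i\le0$. Let $E$ be an interval, let $\mu\ge\max(\sup_E\nu,\int_E\nu)$, and put $U_i(v)=\int_{\theta_i}^{\theta_i+v}\nu\one_E$. Then $D_i\ge\pi_iU_i^2/(12\mu)$. If, for some $K\ge3$ and all $i$, $[\theta_i-1,\theta_i+1]\subset E$ and $\nu\ge\mu/K$ on $[\theta_i-1,\theta_i+1]$, then
\[
\mu^{-1}\sup_{\bga}\sum_i\{(y_i-\pi_i)U_i-D_i/4\}\preceq d\log K .
\]
\end{lemma}

\begin{proof}
For $|v|\le1$ we have $F'(\theta_i+v)\ge F'(\theta_i)/e\ge\pi_i/6$. Hence
\begin{equation}\label{eq:F}
|F(\theta_i+v)-\pi_i|\ge\pi_i\min(|v|,1)/6,\qquad v\in\R .
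\end{equation}
The function $f_i=U_i/\mu$ is non-decreasing and $1$-Lipschitz, and $|f_i(v)|\le\min(|v|,1)$. Thus
\[
D_i(v)\ge\frac{\mu\pi_i}{6}\int_0^vf_if_i'=\frac{\mu\pi_if_i^2(v)}{12}.
\]
Under the additional hypotheses $f_i$ is $K$-admissible, and Lemma \ref{lem:offset}(b) applies.
\end{proof}

\begin{lemma}\label{lem:main}
Assume \ref{R1}, and let $Z=\sup_{\bga\in\R^d}\sum_{i\le n}\{(y_i-\pi_i)T_i-D_i/2\}$.
\begin{enumerate}
\item[(a)] With $\Lambda$ as in Section \ref{sec:rates}, $Z\preceq d\,\Lambda(n/d)$.
\item[(b)] Suppose that $\sum_i\|\bx_i\|_2^2\le K_2nd$ and that $\sum_iD_i\ge n\min(\|\bga\|_2^2,1)/K_2$ for all $\bga$. Then $Z\preceq d$, with a constant depending also on $K_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $(y_i,\bx_i,\theta_i)$ by $(1-y_i,-\bx_i,-\theta_i)$ changes neither $(y_i-\pi_i)T_i$ nor $D_i$. So we may assume that all $\theta_i\le0$.

(a) We split the indices into groups and bound the supremum over each group separately. These suprema are independent, and their sum is at least $Z$.

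Indices with $|\theta_i|+2\ge\log(n/d)$ satisfy $\sum\pi_i\le e^2d$. They contribute at most $M\sum(y_i+\pi_i)\preceq d$. We discard them.

If \ref{R2} is not assumed, apply Lemma \ref{lem:band} to all remaining indices with $E=\R$, $\mu=M$ and $K=Cn/d$. This is allowed because $\nu\ge\tau F'$, and it gives the claim.

Now assume \ref{R2}, and let $j_0$ be a large constant. By Lemma \ref{lem:band} with $E=\R$ and $K$ constant, the indices with $|\theta_i|+2<b_{j_0}$ contribute $\preceq d$. The others fall into the groups
\[
\{i:b_j\le|\theta_i|+2<b_{j+1}\},\qquad j_0\le j<\Lambda(n/d).
\]
It suffices to show that each of these groups contributes $\preceq d$, with a constant independent of $j$.

Fix a group and write $b=b_j$. Take $E=(-\infty,-b/2]$ and decompose $T_i=U_i+W_i$. Then $W_i$ is non-decreasing and $0\le W_i\le M$. Since $\theta_i\le2-b$ and $b\ge8$, $W_i$ vanishes on $(-\infty,2]$. We have
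\begin{equation}\label{eq:split}
(y_i-\pi_i)T_i-D_i/2\le\{(y_i-\pi_i)U_i-D_i/4\}+\{y_iW_i-D_i/4\}.
\end{equation}
By \eqref{eq:tail} and $\omega(b_{j+1})=2b$,
\begin{equation}\label{eq:nulow}
\nu\ge c\,e^{-2b}\quad\text{on }[\theta_i-1,\theta_i+1].
\end{equation}

Let $Z_1$ be the supremum of the sum of the first terms in \eqref{eq:split}. Lemma \ref{lem:band}, with $\mu=\bar\nu(b/2)$ and $K=e^{3b}$, gives $\E\exp\{Z_1/(C\mu)\}\le e^{3bd}$. By Jensen's inequality, $\E\exp\{Z_1/(3Cb\mu)\}\le e^d$. Since $b\mu\le C$ by \eqref{eq:tail}, we get $Z_1\preceq d$.

For the second terms, define
\[
g_i(v)=\tfrac12\left\{\sqrt{W_i(v)/M}+e^{-2b}\,\mathrm{sign}(v)\min(|v|,1)\right\}.
\]
Because $W_i$ vanishes on $(-\infty,2]$, the function $g_i$ is $e^{3b}$-admissible. Moreover,
\[
W_i\le4Mg_i^2\le2W_i+2Me^{-4b}\min(v^2,1).
\]
For $t\ge-b/2$ we have $F(t)-\pi_i\ge(e^{b/2-2}/2-1)\pi_i\ge e^{b/3}\pi_i$, so $D_i\ge e^{b/3}\pi_iW_i$. Also, \eqref{eq:F} and \eqref{eq:nulow} give $D_i\ge ce^{-2b}\pi_i\min(v^2,1)$. With $Q=e^{b/4}$ and $j_0$ large, it follows that
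\[
4MQ\pi_ig_i^2\le(2e^{-b/12}+Ce^{-7b/4})D_i\le D_i/4 .
\]
Therefore $y_iW_i-D_i/4\le4M(y_i-Q\pi_i)g_i^2$. Here $\log K/\log Q=12$, so Lemma \ref{lem:offset}(a) shows that the second terms also contribute $\preceq d$.

(b) Let $Z_s$ be the supremum of $|\sum_i(y_i-\pi_i)T_i|$ over $\{\bga:\sum_iD_i\le2s\}$. If $2s<n/K_2$, then $\|\bga\|_2^2\le2K_2s/n$ on this set. Symmetrization and contraction then give
\[
\E Z_s\le C\sqrt{s/n}\ \E\Big\|\sum_ie_i\bx_i\Big\|_2\le C\sqrt{sd}.
\]
If $2s\ge n/K_2$, symmetrization, contraction, \ref{T1} and \ref{T2} give $\E Z_s\le C\sqrt{nd}\le C\sqrt{sd}$. By Lemma \ref{lem:band} with $E=\R$, the sum of the variances is at most $\sum_i\pi_iT_i^2\le24Ms$. Thus \ref{T3} yields $\PP(Z_s>s/4)\le e^{-cs}$ for $s\ge Cd$, and \eqref{eq:peel} completes the proof.
\end{proof}

\begin{lemma}\label{lem:sb}
Under \ref{Z2}, there is $c_2>0$, depending only on $\kappa$, such that $d_n^2(\bbe)\ge c_2\min(\|\bbe-\bbe_0\|_2^2,1)$ for all $\bbe$. With probability at least $1-e^{-c_2n}$, the same bound holds for $\hd(\bbe)$, simultaneously for all $\bbe$ such that $m=\|\bbe-\bbe_0\|_0$ satisfies $m\log(ep/m)\le c_2n$.
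\end{lemma}

\begin{proof}
Let $\bu=(\bbe-\bbe_0)/\|\bbe-\bbe_0\|_2$, and let $A_{\bu}$ be the set of $\bx$ appearing in \ref{Z2}. On $A_{\bu}$,
\[
|F(\bx\T\bbe)-F(\bx\T\bbe_0)|\ge\kappa F'(1+1/\kappa)\min(\|\bbe-\bbe_0\|_2,1).
\]
This proves the first claim. By \ref{T1}, the sets $A_{\bu}$ with $\|\bu\|_0\le m$ cut at most $\binom pm(2eN/m)^m$ subsets from $N\ge m$ points. So their VC dimension is at most $Cm\log(ep/m)$. Apply \ref{T4} with the largest admissible $m$ and $t=c_2n$. For $c_2$ small, all these sets have empirical probability at least $\kappa/2$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
Condition on the covariates. Take $\theta_i=\bx_i\T\bbe_0$ and $\bga=\bbe-\bbe_0$, and put
\[
\Phi(\bbe)=L_n(\bbe)-L_n(\bbe_0)-\tfrac\tau4\,\hd(\bbe).
\]

(a) By \eqref{eq:decomp} and \eqref{eq:TD}, $n\Phi(\bbe)\ge-Z$ for all $\bbe$, with $Z$ as in Lemma \ref{lem:main} and $d=p$. Together with \eqref{eq:est}, this gives
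\begin{equation}\label{eq:basic}
\tfrac\tau4\,\hd(\hb)\le I_\lambda(\bbe_0)-I_\lambda(\hb)+(Z+1)/n .
\end{equation}
The claim follows from Lemma \ref{lem:main}(a).

(b) Fix $s\in(0,1)$, and consider the sets $A=\{\bx:[F(\bx\T\bbe)-F(\bx\T\bbe_0)]^2>s\}$, $\bbe\in\R^p$. For each $\bx$, the condition $\bx\in A$ defines a union of two half-spaces in $\bbe$. So these sets cut at most $(4en/p)^p$ subsets from $2n$ points. Let $\bx_i'$ be an independent sample and put $w_i=\one_A(\bx_i')-\one_A(\bx_i)$. Jensen's inequality and symmetry give
\[
n\,\E\sup_A\{P(A)-2P_n(A)\}\le\E\sup_A\sum_i\left(\tfrac32e_iw_i-\tfrac12w_i^2\right)\le\tfrac94\,p\log(4en/p).
\]
The last step uses $\E\exp\{\frac49\sum_i(\frac32e_iw_i-\frac12w_i^2)\}\le1$ for fixed $w_i$. Integrating over $s$, we obtain $\E d_n^2(\hb)\le2\E\hd(\hb)+C(p/n)\log(en/p)$. Now take expectations in \eqref{eq:basic}.

(c) Put $\Delta=\log(ep/k)+\Lambda(n/k)$. For a set $S$ of $m\ge k$ coordinates, let $Z_S$ be the supremum in Lemma \ref{lem:main} over vectors supported on $S$. Then $Z_S\preceq m\Delta$. Since $\sum_{m\ge k}\binom pme^{-2m\Delta}\le1$, a union bound shows that, with probability at least $1-e^{-t}$,
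\begin{equation}\label{eq:l0}
n\Phi(\bbe)\ge-C\{(\|\bbe\|_0+k)\Delta+t\}\qquad\text{for all }\bbe .
\end{equation}

We pass from $\|\bbe\|_0$ to the penalty by Maurey's empirical method (Pisier, 1981). For $\delta>0$, let $N_\delta(\bbe)=\sum_j\min(|\beta_j|/\delta,1)$. Construct $\tb$ by keeping the coordinates with $|\beta_j|\ge\delta$. Replace each other coordinate, independently, by $\delta\,\mathrm{sign}(\beta_j)$ with probability $|\beta_j|/\delta$ and by $0$ otherwise. With $\E^*$ denoting expectation over this rounding, $\E^*\tb=\bbe$ and, by \ref{Z1},
\begin{equation}\label{eq:round}
\E^*\|\tb\|_0=N_\delta(\bbe),\qquad
\frac1{nK_1}\sum_i\E^*[\bx_i\T(\tb-\bbe)]^2\le\E^*\|\tb-\bbe\|_2^2\le\delta^2N_\delta(\bbe).
\end{equation}
Under \ref{R3}, $\Phi$ is an average of functions of $\bx_i\T\bbe$ with uniformly Lipschitz derivatives. Hence $\E^*\Phi(\tb)\le\Phi(\bbe)+C\delta^2N_\delta(\bbe)$. Take $\delta^2=\Delta/n$ and apply \eqref{eq:l0} to $\tb$. This gives
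\[
\Phi(\bbe)\ge-C\delta^2N_\delta(\bbe)-C(k\Delta+t)/n\qquad\text{for all }\bbe .
\]
For $\delta\le\lambda$, \ref{P1} implies $\delta^2N_\delta(\bbe)\le(\delta/\lambda)I_\lambda(\bbe)/c_0$. So $C\delta^2N_\delta(\bbe)\le I_\lambda(\bbe)/2$ when $C_0$ is large. Using \eqref{eq:est}, we conclude that
\[
\tfrac\tau4\,\hd(\hb)+\tfrac12I_\lambda(\hb)\le I_\lambda(\bbe_0)+C(k\Delta+t)/n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(a) Put $r_n=\|\hb-\bbe_0\|_2$. By \eqref{eq:basic} and Lemma \ref{lem:sb}, with probability tending to one,
\[
c\min(r_n^2,1)\le I_\lambda(\bbe_0)-I_\lambda(\hb)+(Z+1)/n .
\]
Since $Z=O_\PP(p\Lambda(n/p))=o_\PP(n)$, we get $r_n\to0$ in probability. Then \ref{P2} gives $(c-\alpha_n')r_n^2\le\alpha_nr_n+(Z+1)/n$ with probability tending to one. This proves \eqref{eq:rate}.

(b) By \eqref{eq:TD} and Lemma \ref{lem:sb}, the hypotheses of Lemma \ref{lem:main}(b) hold with probability arbitrarily close to one when $K_2$ and $n$ are large. So $Z=O_\PP(p)$, and the argument in (a) applies.

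(c) Work on the event where \ref{Z1} and the conclusion of Lemma \ref{lem:sb} hold. Let $|S|=m\ge k$. If $m\log(ep/k)\le c_2n$, Lemma \ref{lem:main}(b) gives $Z_S\preceq m$. Otherwise, $Z_S\le Mn\le Cm\log(ep/k)$. The proof of Theorem \ref{thm:pred}(c) therefore applies with $\Delta=\log(ep/k)$. It gives $\hd(\hb)=O_\PP(k\lambda^2)$ and, by \ref{P1}, $N_\lambda(\hb)=O_\PP(k)$.

Now round $\hb$ with $\delta=\lambda$. By \eqref{eq:round} and Markov's inequality, there is a vector $\tb$ with
\[
\|\tb\|_0=O_\PP(k),\qquad\|\tb-\hb\|_2^2=O_\PP(k\lambda^2),\qquad\hd(\tb)=O_\PP(k\lambda^2).
\]
Since $k\log(ep/k)=o(n)$, Lemma \ref{lem:sb} applies to $\tb$ with probability tending to one. As $k\lambda^2\to0$, it yields $\|\tb-\bbe_0\|_2^2=O_\PP(k\lambda^2)$. The triangle inequality concludes the proof.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:sharp}}

Polynomial features that isolate rare responses also appear in the lower bound of Chardon, Pathak and Zhivotovskiy (2026). Here they are arranged in a tree, so that three coordinates isolate one rare response at every level.

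\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $u=n/p$, $H=\lfloor\Lambda(u)/20\rfloor$ and $m=\lfloor(p-1)/3\rfloor\ge p/6$. Then $u\to\infty$ and $H\to\infty$. Throughout, $n$ is large.

\emph{Step 1: the scales.} For $0\le l\le H$, let $s_l=b_{8(H+l)}$. Set $a_l=s_l$ if $\omega(s_l+2)\le\sqrt{s_l}$, and $a_l=4s_l$ otherwise. From $\omega(b_{j+1})=2b_j\le b_{j+1}$ and $b_{\Lambda(u)-1}<\log u$, we obtain
\begin{equation}\label{eq:scales}
a_0\ge H,\qquad a_l\ge\omega(a_l)\ge64a_{l-1}\quad(1\le l\le H),\qquad a_H=o(\log u).
\end{equation}
We also have $\bar\nu(a_l/2)\{1+\omega(a_l+2)\}\le C/\sqrt{s_l}$. When $a_l=s_l$, this follows from $\bar\nu(t)\le C/t$. Otherwise it follows from $\bar\nu(2s_l)\le Ce^{-\sqrt{s_l}/2}$ and $\omega(t)\le t$. Hence
\begin{equation}\label{eq:sum1}
\sum_{l=1}^H\bar\nu(a_l/2)\{1+\omega(a_l+2)\}\le C .
\end{equation}

Let $q_l=F(-a_l)$. Consider a rooted tree of height $H$ in which each vertex of depth $l-1$ has $B_l=\lceil H/q_l\rceil\le e^{2a_l}$ children. There are $N_l\le e^{3a_l}$ vertices of depth $l$, and $N=\sum_{l\ge1}N_l=u^{o(1)}$ vertices other than the root. By \eqref{eq:tail} and \eqref{eq:scales},
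\begin{equation}\label{eq:sum2}
\sum_{l=1}^HN_lq_l\,\bar\nu(a_l)\le CH\sum_{l=1}^He^{3a_{l-1}-32a_{l-1}}\le C .
\end{equation}

\emph{Step 2: the distribution.} Give the root the position $0$ and put $w_0=1$. Recursively, give the children of each vertex of depth $l-1$ distinct positions within $w_{l-1}/4$ of their parent. Then choose $0<w_l\le w_{l-1}/2$ so that the positions at depth $l$ are at least $2w_l$ apart. All positions lie in $[-1,1]$. If $z$ is the position of a vertex of depth $l\ge1$ and $z^*$ that of a leaf, then
\begin{equation}\label{eq:geom}
|z^*-z|\le w_l/2\ \text{ if the vertex is on the path to the leaf},\qquad|z^*-z|\ge w_l\ \text{ otherwise}.
\end{equation}

Split the first $3m$ coordinates into $m$ blocks of three, and attach one copy of the tree to each block. Let
\[
g_0=\int_{-1}^0[1-F(t)]\nu(t)\,dt>0,\qquad\sigma^2=\frac{g_0H}{3Mn}.
\]
For a given tree, write the corresponding block of $\bbe$ as $\sigma\bga$, with $\bga\in\R^3$. To each vertex of depth $l\ge1$ and position $z$ we associate two covariate vectors. With $h_z$ as in \eqref{eq:h}, they are defined by the linear forms
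\begin{align*}
\text{\emph{node}, of mass }1/n:&\qquad\bx\T\bbe=a_l\{-\beta_p+2\gamma_3-2h_z(\bga)/w_l^2\},\\
\text{\emph{guard}, of mass }\sqrt u/n:&\qquad\bx\T\bbe=-(\log u)\{\beta_p+16h_z(\bga)/w_l^2\}.
\end{align*}
Their total mass is $\varepsilon_n=mN(1+\sqrt u)/n\le u^{-1/2+o(1)}$. The remaining mass is given to $N(\mathbf0,\mathbf I_p)$. The true linear predictor is $-a_l$ at a node and $-\log u$ at a guard. Thus $\E(\bx\T\bbe_0)^2\to1$, and \ref{Z2} holds with an absolute constant $\kappa$.

Define the gain $\cG(\bbe)=n\{L_n(\bbe_0)-L_n(\bbe)\}$, which is the sum of the terms \eqref{eq:decomp}. The observations at guards have $\pi_i\le1/u$, so they satisfy
\begin{equation}\label{eq:guards}
\textstyle\sum(y_i+\pi_i)=O_\PP(p).
\end{equation}

\emph{Step 3: a large gain is available.} Call a node \emph{open} if it is observed exactly once, with response $1$. Call a tree open if it has a path of $H$ open nodes ending at a leaf. By Le Cam's Poisson approximation, the counts of the pairs (node, response) in one tree are within total variation distance $n(N/n)^2\to0$ of independent Poisson variables. In the Poisson model, nodes of depth $l$ are open independently with probability $q_l/e$. A greedy descent from the root then fails with probability at most $\sum_le^{-B_lq_l/e}\le He^{-H/e}$. Hence $m(1-o_\PP(1))$ trees are open.

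Define $\bbe^*$ as follows. In each open tree, take $\bga=(z^{*2},z^*,1)$, where $z^*$ is the position of the leaf of an open path. Let all other coordinates agree with $\bbe_0$. Then $\|\bbe^*-\bbe_0\|_2^2\le3m\sigma^2$. There are three kinds of contribution to $\cG(\bbe^*)$.
\begin{itemize}
\item By \eqref{eq:geom}, the nodes on the chosen paths have $\bx\T\bbe^*\ge a_l/2$. Each contributes at least $g_0$.
\item All other nodes and all guards have $\bx\T\bbe^*\le\bx\T\bbe_0$. There a response $0$ contributes a non-negative amount. A response $1$ contributes at least $-\bar\nu(a_l)$ at a node of depth $l$, and at least $-M$ at a guard. By \eqref{eq:sum2} and \eqref{eq:guards}, the total is at least $-O_\PP(p)$.
\item Condition on the non-Gaussian observations and their indices, which determine $\bbe^*$. For the Gaussian observations, the variables $v_i=\bx_i\T(\bbe^*-\bbe_0)$ are then independent centred normals with variance at most $3m\sigma^2$. By \eqref{eq:TD}, $\sum D_i(v_i)\le(M/8)\,6nm\sigma^2=g_0mH/4$ with probability tending to one. By Chebyshev's inequality, $\sum(y_i-\pi_i)T_i(v_i)=O_\PP(\sqrt{mH})$.
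\end{itemize}
By \eqref{eq:est}, $\cG(\hb)\ge\cG(\bbe^*)-K_0p-1$. Since $H\to\infty$, we conclude that
\begin{equation}\label{eq:gain}
\PP\{\cG(\hb)\ge g_0mH/2\}\to1 .
\end{equation}

\emph{Step 4: this gain requires many trees.} Call a tree \emph{active} if, for some $l$, one of its nodes of depth $l$ has $\bx\T\hb>-a_l/2$. We bound the contributions to $\cG(\hb)$ from above.

The guards contribute at most $O_\PP(p)$, by \eqref{eq:guards}. So do the Gaussian observations, by Lemmas \ref{lem:sb} and \ref{lem:main}(b) applied to that subsample.

Next, condition on the covariates, and fix a set $S$ of trees and a depth $l$. Apply Lemma \ref{lem:band} to the observed nodes of depth $l$ in the trees outside $S$, with
\[
E=(-\infty,-a_l/2],\qquad\mu=\bar\nu(a_l/2),\qquad K=Ce^{\omega(a_l+2)} .
\]
Let $Z_{l,S}\preceq p\log K$ be the normalized supremum in that lemma. There are $2^m$ sets $S$, so $\E\max_SZ_{l,S}\le Cp\{1+\omega(a_l+2)\}$. In an inactive tree, $T_i=U_i$ at $\hb$. By \eqref{eq:sum1}, the nodes of inactive trees therefore contribute at most
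\[
\sum_{l=1}^H\bar\nu(a_l/2)\max_SZ_{l,S}=O_\PP(p).
\]

Finally, fix $\epsilon\in(0,1)$. If $1\le|S|\le\epsilon p$, the nodes of the trees in $S$ involve $3|S|+1\le d$ coordinates, where $d=\lfloor4\epsilon p\rfloor\ge\epsilon p$. Also $\Lambda(n/d)\le\Lambda(u^2)\le\Lambda(u)+1$ for large $n$. By Lemma \ref{lem:main}(a) and a union bound, these nodes contribute at most $C_2\epsilon pH+O_\PP(p)$, uniformly in such $S$. Here $C_2$ depends only on $\rho$. Choose $\epsilon\le g_0/(24C_2)$. If at most $\epsilon p$ trees are active, we get $\cG(\hb)\le g_0mH/4+O_\PP(p)$. In view of \eqref{eq:gain}, more than $\epsilon p$ trees are active with probability tending to one.

\emph{Step 5: active trees have large coefficients.} Call a guard \emph{violated} if $\bx\T\hb>0$. Each violated guard adds at least $\sqrt u/(5n)$ to $d_n^2(\hb)$. By Theorem \ref{thm:pred}(b), their number is $O_\PP(p\log u/\sqrt u)=o_\PP(p)$. By Theorem \ref{thm:rate}(a), the last coordinate $\widehat\beta_p$ tends to $1$ in probability. So, with probability tending to one, $\widehat\beta_p\ge6/7$ and at least $\epsilon p/2$ active trees have no violated guard.

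In such a tree, let $\sigma\bga$ be the block of $\hb$, and take a node with $\bx\T\hb>-a_l/2$. Its guard gives $-h_z(\bga)/w_l^2\le\widehat\beta_p/16$. Hence
\[
-\tfrac12<-\tfrac78\widehat\beta_p+2\gamma_3\le-\tfrac34+2\gamma_3,
\]
so $\gamma_3>1/8$. Summing over these trees,
\[
\|\hb-\bbe_0\|_2^2\ge\frac{\epsilon p}{2}\cdot\frac{\sigma^2}{64}\ge c\,\frac{p\,\Lambda(n/p)}{n}.
\]
The right-hand side tends to zero, so Lemma \ref{lem:sb} gives the bounds for $\hd(\hb)$ and $d_n^2(\hb)$.
\end{proof}

\section*{References}
\small
\begin{description}[leftmargin=1.5em,itemsep=0pt,font=\normalfont]
\item Abramovich, F. and Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. \emph{IEEE Trans. Inform. Theory}, 62, 3721--3730.
\item Auer, P. and Ortner, R. (2007). A new PAC bound for intersection-closed concept classes. \emph{Mach. Learn.}, 66, 151--163.
\item Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.
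\item Basu, A., Ghosh, A., Mandal, A., Mart\'in, N. and Pardo, L. (2017). A Wald-type test statistic for testing linear hypothesis in logistic regression models based on minimum density power divergence estimator. \emph{Electron. J. Stat.}, 11, 2741--2772.
\item Beyhum, J. and Portier, F. (2022). High-dimensional nonconvex lasso-type $M$-estimators. arXiv:2204.05792.
\item Bianco, A. M., Boente, G. and Chebi, G. (2019). Penalized robust estimators in logistic regression with applications to sparse models. arXiv:1911.00554.
\item Bianco, A. M., Boente, G. and Chebi, G. (2022). Asymptotic behaviour of penalized robust estimators in logistic regression when dimension increases. arXiv preprint.
\item Bianco, A. M. and Yohai, V. J. (1996). Robust estimation in the logistic regression model. \emph{Lecture Notes in Statist.}, 109, 17--34. Springer.
\item Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
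\item Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
\item Chi, E. C. and Scott, D. W. (2014). Robust parametric classification and variable selection by a minimum distance criterion. \emph{J. Comput. Graph. Statist.}, 23, 111--128.
\item Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 387--421.
\item Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{Proc. ITCS}, 181--190.
\item Croux, C. and Haesbroeck, G. (2003). Implementing the Bianco and Yohai estimator for logistic regression. \emph{Comput. Statist. Data Anal.}, 44, 273--295.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 96, 1348--1360.
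\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proc. COLT}, 1260--1285.
\item Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann. Probab.}, 28, 863--884.
\item Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 46, 2747--2774.
\item Mendelson, S. (2015). Learning without concentration. \emph{J. ACM}, 62, Article 21.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
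\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.}, 38, 894--942.
\item Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, 27, 576--593.
\end{description}

\end{document}
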